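# Robust Stabilization from Poor Sensors: Noise Tolerance, Jordan Structure, and Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much error can a stabilization experiment tolerate when sensor errors are $\kappa$ times as large as process errors? We find the order of the optimal tolerance as $\kappa\to\infty$ for every fixed controllable linear plant. The experiment starts from rest, has bounded inputs and unrestricted states, and may be designed with plant knowledge. Error energies are bounded in proportion to its duration, and every record must admit a common gain and a common quadratic Lyapunov function. Exactly six orders occur: $1$, $(\log\kappa)^{-1/2}$, $\kappa^{-1/3}$, $\kappa^{-3/8}$, $\kappa^{-1/2}$, and $\kappa^{-1}$. The Jordan form of the state matrix decides which one applies. If only a common gain is required, the orders $\kappa^{-3/8}$ and $\kappa^{-1/2}$ improve to at least $\kappa^{-1/3}$.

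## I. Introduction

A sensor error and a process error can leave the same residual in one transition. Over a long record they behave differently, because a process error is propagated by the plant and a sensor error is not. An experiment may therefore use the dynamics to lift a signal above the errors of a poor sensor.

Peregudin and Dinh [1] introduced a framework in which this effect can be measured. They bound the process and sensor errors of a $T$-step experiment by $\varepsilon\sqrt T$ and $\kappa\varepsilon\sqrt T$, and ask up to which level $\varepsilon$ every record certifies a stabilizing gain. Their shortest experiments tolerate a level of order $1/\kappa$ for large $\kappa$. Their benchmark is a plant-informed oracle with exact states, so it does not depend on $\kappa$.

We ask what happens when the oracle must use the same poor sensor. Is the factor $1/\kappa$ due to the sensor, or to the shortness of the experiment? The results of [1] place the tolerance $\Gamma^\kappa$ of this oracle between the orders $1/\kappa$ and $1$. We determine its order for every controllable plant.

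### A. Principal results

Call an eigenvalue *stable*, *marginal*, or *explosive* if it lies inside, on, or outside the unit circle. The following statements concern a fixed controllable plant as $\kappa\to\infty$.

- *When the loss is unavoidable.* We have $\Gamma^\kappa\asymp1/\kappa$ exactly when there is a stable eigenvalue, or an explosive eigenvalue with several Jordan blocks. Every other plant can be certified under arbitrarily large sensor errors if the process errors are small enough.

- *Five further rates.* Among the remaining plants, marginal spectra give order $1$ and explosive spectra give $(\log\kappa)^{-1/2}$. Mixed spectra are much harder than either, with order $\kappa^{-1/3}$, $\kappa^{-3/8}$, or $\kappa^{-1/2}$. The exponent $3/8$ is caused by a marginal Jordan block of size exactly two.

- *The Lyapunov requirement can cost an unbounded factor.* For all these mixed spectra, a common stabilizing gain exists at a level of order $\kappa^{-1/3}$.

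### B. Related work and scope

The criterion is that of [1], which builds on data informativity [3]. We also borrow from [1] the idea of explaining a record by a rescaled trajectory. For scalar plants with exact states and predetermined inputs, exact noise limits are given in [2]. That paper names measurement errors, and the multidimensional gap between common gains and quadratic certificates, as open directions. The two certificates are known to differ on individual records [4]. Here, under sensor errors, they differ by an unbounded factor even after the experiment is optimized.

Matrix-inequality tests for measured records appear in [1], [5], [6]. The test in [5] is exact for an error model that ignores the overlap between the current and successor sensor errors [5, Remark 1]. Ignoring this overlap limits the tolerance to order $1/\kappa$ (Section III). Polynomial optimization [7] treats the nonconvex set of models for a given record, but does not address the best tolerance over experiments.

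Worst-case identification under bounded output errors is studied in [8]. The condition that each explosive eigenvalue has one Jordan block is known as regularity in stochastic least squares [9], [10]. Our proofs adapt modulating functions [11], low-gain feedback [12], closed-loop response design [13], and the reduction of dynamic to static state feedback [14]. Lemma 3 is an elementary relative of the links between quadratic stability and small gain in [15].

The results are limits on what data can establish. The experiments and certificates are constructed using the true plant, although each certificate is valid for all compatible models. We give no efficient algorithm for finding one from the record alone. The states become large during the experiments, and the constants are not uniform over plants.

Section II defines the oracle, Section III gives the rates and their obstructions, and Section IV attains them. Section V varies the criterion, and Section VI gives examples. Full proofs are in the Appendix.

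### C. Notation

Norms are Euclidean or operator norms, $\|x\|_P^2=x^*Px$, and $e_i$ is a coordinate vector. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on the plant unless stated otherwise. We write $z-A$ for $zI-A$.

## II. Problem and robustness criterion

Let $(A,B)$ be a controllable real pair with $n$ states and $m$ inputs, and consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \widetilde x_t=x_t+v_t,\qquad x_0=0,\qquad \|u_t\|_\infty\le1 .$$
An experiment has $T$ transitions. Its record consists of $u_0,\dots,u_{T-1}$ and $\widetilde x_0,\dots,\widetilde x_T$. At level $\varepsilon$ and ratio $\kappa\ge1$, the errors satisfy
$$\|[w_0\cdots w_{T-1}]\|\le\varepsilon_w\sqrt T,\qquad \|[v_0\cdots v_T]\|\le\varepsilon_v\sqrt T,\qquad \varepsilon_w=\varepsilon,\quad \varepsilon_v=\kappa\varepsilon. \tag{1}$$

A real pair $(A',B')$ is *compatible* if it generates the record from $x'_0=0$, with some states $x'_t$ and errors $w'_t,v'_t$ obeying (1). The record is *certifiable* if there are real $K$ and $P\succ0$ such that
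$$(A'+B'K)^\top P(A'+B'K)\prec P \tag{2}$$
for all compatible pairs.

### A. The measured-state oracle

A deterministic causal policy fixes $T$ in advance and selects each input from the measurements available. A level is *certified* if every record that the policy can produce on the true plant at that level is certifiable. The policy's *tolerance* is the supremum of those $e$ for which all levels below $e$ are certified. These definitions are from [1]. We set
$$\Gamma^\kappa(A,B)=\text{the supremum of the tolerance over all durations and policies}.$$
The oracle tolerance of [1] is the same quantity with $\kappa=0$.

### B. Spectral classes

A plant is in **class VI** if $A$ has a stable eigenvalue, or an explosive eigenvalue with more than one Jordan block. The plants outside class VI are divided as follows.

- **Class I:** all eigenvalues are marginal.
- **Class II:** all eigenvalues are explosive.
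- **Class III:** both kinds occur, each eigenvalue has one block, and no marginal block has size two.
- **Class IV:** both kinds occur, each eigenvalue has one block, and some marginal block has size two.
- **Class V:** both kinds occur, and some marginal eigenvalue has more than one block.

For classes I–V we use the following coordinates. A marginal block with eigenvalue $\lambda$ has a basis $\xi_1,\dots,\xi_k$ with $A\xi_j=\lambda\xi_j+\xi_{j+1}$ and $\xi_{k+1}=0$. We say that $\xi_j$ and its coordinate have *depth* $j$. Thus the velocity of a double integrator has depth one and its position has depth two. Real eigenvalues receive real bases, and conjugate eigenvalues receive conjugate bases.

Indices $\lambda$ and $u$ refer to the generalized eigenspace of $\lambda$ and to the explosive subspace. Their embeddings are $E_\lambda$ and $E_u$, and $\Pi$ is the explosive spectral projector. Write $A=A_0+N$, where $N$ is the nilpotent part of the marginal blocks. Let $B^0$ be $B$ with all rows except those of depth one set to zero. By the PBH test, each pair $(N_\lambda,B^0_\lambda)$ is controllable.

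## III. Six rates and their obstructions

**Theorem 1 (Optimal tolerance).** *For every controllable real pair, as $\kappa\to\infty$, the tolerance $\Gamma^\kappa$ has the order below. A predetermined input of the listed duration attains this order.*

| Class | I | II | III | IV | V | VI |
|---|---|---|---|---|---|---|
| Order of $\Gamma^\kappa$ | $1$ | $(\log\kappa)^{-1/2}$ | $\kappa^{-1/3}$ | $\kappa^{-3/8}$ | $\kappa^{-1/2}$ | $\kappa^{-1}$ |
| Order of duration used | $\kappa^2$ | $\log\kappa$ | $\kappa^{2/3}$ | $\kappa^{3/4}$ | $\kappa$ | $1$ |

The upper bounds come from constraints that every experiment must satisfy.

**Theorem 2 (Obstructions).** *For each controllable plant there is a constant $C$ with the following property. If a causal policy of duration $T$ certifies a level with $\varepsilon_v>C$, then:*

1. *the plant is not in class VI, $\varepsilon_w\le C$, and $\log\varepsilon_v\le CT$;*
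2. *if there is a marginal eigenvalue, $\varepsilon_v\le CT$;*
3. *if there is an explosive eigenvalue, $\varepsilon_w\sqrt T\le C$;*
4. *in class IV, $\varepsilon_v^{3/2}\varepsilon_w^{1/2}\le CT$;*
5. *in class V, $\varepsilon_v\varepsilon_w\le C$.*

Parts 2 and 3 explain why mixed spectra are hard. A marginal mode needs a long experiment to rise above the sensor errors. An explosive mode needs a short one, because the process budget of a long record can be spent at time zero to imitate the whole effect of the input.

*Proof idea.* Parts 1–3 hide a state direction or an actuator effect inside the errors. Parts 4 and 5 each exhibit two families of compatible models that cannot share a Lyapunov function. The following lemma measures their interaction.

**Lemma 3 (Cross gains).** *Let $D$ and $P\succ0$ be real, and let $f_1,f_2,g_1,g_2\in\mathbb C^n$. Suppose $D+\operatorname{Re}(\theta f_ig_i^*)$ is a strict contraction for $\|\cdot\|_P$ whenever $|\theta|\le1$ and $i=1,2$. Then, for $|z|,|z'|\ge1$,*
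$$|g_1^*(z-D)^{-1}f_2|\;|g_2^*(z'-D)^{-1}f_1|\le36 .$$

The obstructions also determine how long a competitive experiment must be.

**Corollary 4 (A window of durations).** *In classes II, III, and IV, as $\kappa\to\infty$, every experiment attaining a fixed positive fraction of $\Gamma^\kappa$ has duration $T\asymp(\Gamma^\kappa)^{-2}$. The constants depend on the plant and the fraction.*

By part 1 of Theorem 2, experiments of fixed length have tolerance $O(1/\kappa)$. Hence the shortest sequences of [1] keep a fixed fraction of $\Gamma^\kappa$ exactly in class VI.

A longer experiment also needs a sharper record test. Suppose the sensor errors in the current and successor data blocks are treated as unrelated. Then the error-free record admits $(A,0)$ once $\varepsilon_v\ge\sqrt m\|B\|$, since $Bu_t$ can be charged to the successor error. This pair is unstabilizable in classes I–V, so such tests cannot exceed order $1/\kappa$.

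## IV. Experiments that attain the rates

### A. The input

We may replace $B$ by $BJ$, where $J$ is real and $\|Ju\|_\infty\le\|u\|_\infty$. Indeed, a certificate $(K,P)$ for the reduced record gives the certificate $(JK,P)$ for the original one.

In classes II–IV, $A$ is cyclic, and we take a single column $J$ with $(A,BJ)$ controllable. Thus $m=1$ in these classes. In class V we take an invertible $J$ with generic first column. Then $(A_u,B_ue_1)$ is controllable and $B^0_\lambda e_1\ne0$ for each marginal $\lambda$.

In class II the input is one pulse followed by zeros. For classes I and III–V, let $\Lambda$ be the set of marginal eigenvalues and choose $\omega\in[T^{-2/3},T^{-1/2}]$. The experiment has three equal parts.

1. *Pulse.* Apply $u_0=e_1$ and then zeros.
2. *Resonance.* Apply $u_t=n^{-1}\sum_{\lambda\in\Lambda}\lambda^t\varphi(t/T)$. The components of $\varphi:\mathbb R\to[-1,1]^m$ are fixed nonzero smooth functions with disjoint compact supports in $(1/3,2/3)$.
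3. *Detuning.* On $3m|\Lambda|$ equal subintervals, apply the inputs $u_t=\operatorname{Re}(z^t)e_i$ with $z=\lambda e^{\mathrm ik\omega}$, for $\lambda\in\Lambda$, $k=1,2,3$, and $i=1,\dots,m$.

### B. What the record determines

Let $S$ be diagonal, with entry $T^j$ at depth $j$ and $T^2$ on the explosive coordinates. Put $\ell=2$ if some marginal block has size two, and $\ell=3$ otherwise. Define
$$s=\frac{\varepsilon_v}{T},\qquad \eta=\varepsilon_w+s,\qquad \beta=\varepsilon_v\omega^{\ell-1}+\frac{\varepsilon_w}{\omega}+\frac{\eta}{\omega^2T}.$$
In class I set $\bar w=0$. Otherwise let $\bar w$ bound every admissible $\|w_t\|$ and $\|w'_t\|$. Under (1) we take $\bar w=\varepsilon_w\sqrt T$.

**Lemma 5 (Enclosure).** *Consider the three-part experiment in class I, III, IV, or V. There are $c_0>0$ and $T_0$ such that the following holds if $T\ge T_0$, $\varepsilon_v\ge1$, and $\eta+\bar w\le c_0$. For every record, each compatible pair $(A',B')=(A+\Delta A,B+\Delta B)$ satisfies:*

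*(a) $\Delta A\,S=O(\varepsilon_v)$, and for some invertible $M$,*
$$(M-I)S=O(\varepsilon_v),\qquad (M^{-1}A'M-A)S=O(\eta),\qquad M^{-1}B'=B'+O(s);$$

*(b) $\Delta B=O(\varepsilon_v)$, and its rows of depth one are $O(\eta)$;*

*(c) its rows of depth two are $O(\beta)$;*

*(d) $\Pi\,\Delta B\,e_1=O(\eta+\bar w)$.*

The matrix $M$ is an unknown sensor calibration. Some entries of $B$ may remain very uncertain, so the feedback must be insensitive to them.

**Lemma 6 (Certificate).** *There is $c_1>0$ such that the following holds under the hypotheses of Lemma 5. Suppose $a,b\ge1$, $ab\le T$, and*
$$b(as+\eta)+\beta/a+\bar w\le c_1. \tag{3}$$
*In class V, suppose also that $\varepsilon_v\le c_1b$. Then every record is certifiable.*

*Proof idea.* For Lemma 5, we sum the state equation against slowly modulated sinusoids. The shared sensor errors then cancel up to a factor $1/T$. For Lemma 6, the feedback rejects disturbances quickly at depth one and in the explosive modes, and over about $T$ steps at greater depths. A weighted small-gain argument gives (2).

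## V. Dependence on the criterion

Define $\Gamma^\kappa_{\rm gain}$ as $\Gamma^\kappa$, but replace (2) by the requirement that $A'+B'K$ be Schur for all compatible pairs.

**Theorem 7 (Common gains).** *In classes III–V, $\Gamma^\kappa_{\rm gain}\gtrsim\kappa^{-1/3}$ as $\kappa\to\infty$. This order is exact if the marginal eigenvalues are semisimple.*

The ratio $\Gamma^\kappa_{\rm gain}/\Gamma^\kappa$ therefore grows at least as $\kappa^{1/24}$ in class IV and as $\kappa^{1/6}$ in class V.

*Proof idea.* Use a gain of order one on the first input and of order $1/T$ on the others. Each compatible closed loop splits into a fast part and a slow part. The splitting depends on the model, but both parts are stable.

Three of the six rates rely on concentrating the process error in time. They disappear under bounds on each sample.

**Corollary 8 (Per-step bounds).** *Keep the criterion (2), but replace (1) by $\|w_t\|\le\varepsilon$ and $\|v_t\|\le\kappa\varepsilon$, for both true and alternative errors. As $\kappa\to\infty$, the optimal tolerance has order $1$ in classes I–IV, $\kappa^{-1/2}$ in class V, and $\kappa^{-1}$ in class VI.*

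## VI. Examples

Let $J_k$ be the Jordan block of size $k$ with eigenvalue one. For any $B$ that makes the pair controllable, Theorem 1 gives the following orders.

| $A$ | Order of $\Gamma^\kappa$ |
|---|---|
| $J_k$, $k\ge1$ | $1$ |
| $2$ or $\operatorname{diag}(2,3)$ | $(\log\kappa)^{-1/2}$ |
| $\operatorname{diag}(J_k,2)$, $k\ne2$ | $\kappa^{-1/3}$ |
| $\operatorname{diag}(J_2,2)$ | $\kappa^{-3/8}$ |
| $\operatorname{diag}(1,1,2)$ | $\kappa^{-1/2}$ |
| $1/2$ or $\operatorname{diag}(2,2)$ | $\kappa^{-1}$ |

To see why size two is special, consider an uncertain direct effect of the input on the coordinate of depth two. In a double integrator, no experiment excludes a coefficient of order $\sqrt{\varepsilon_v\varepsilon_w}$ there. Process errors cancel its slow effect, and sensor errors hide its fast effect. In a longer chain this coordinate is integrated again, which exposes the coefficient. In a single integrator the coordinate is absent.

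## VII. Conclusions

The factor $1/\kappa$ in the guarantee of [1] is forced by the sensor exactly in class VI. For all other controllable plants, a suitable duration and a certificate that respects the overlap of sensor errors gain an unbounded factor. The Jordan form determines that factor. It remains open whether plant-independent experiments and efficient record tests attain the same rates, and how the rates change under state constraints.

## Appendix: Proofs

### A. Proof of Lemma 3

Put $R=P-D^\top PD\succ0$. For $(f,g)=(f_i,g_i)$, real $x$, and $\Delta=\operatorname{Re}(\theta fg^*)$, the hypothesis gives
$$2x^\top D^\top P\Delta x+\|\Delta x\|_P^2\le\|x\|_R^2 .$$
Maximizing the first term over $|\theta|=1$, and separately averaging over $|\theta|=1$, yields
$$2|x^\top D^\top Pf|\,|g^*x|\le\|x\|_R^2,\qquad \tfrac12\|f\|_P^2|g^*x|^2\le\|x\|_R^2. \tag{4}$$

Let $p=R^{-1/2}D^\top Pf$ and $q=R^{-1/2}g$. Let $p_0$ be the larger of the real and imaginary parts of $p$, and define $q_0$ likewise. A real unit vector $y$ bisecting $p_0$ and a suitable sign of $q_0$ satisfies
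$$|y^\top p|\,|y^\top q|\ge\tfrac12\|p_0\|\|q_0\|\ge\tfrac14\|p\|\|q\| .$$
With $x=R^{-1/2}y$, the first inequality in (4) gives $\|p\|\|q\|\le2$. With $y$ parallel to $q_0$, the second gives $\|f\|_P\|q\|\le2$. Hence $\iota_i=2\|p\|+\|f_i\|_P$ and $o_i=\|q\|$ satisfy $\iota_io_i\le6$.

For $x=(z-D)^{-1}f_i$ we have $\|x\|_P\le\|Dx+f_i\|_P$. Expanding gives $\|x\|_R^2\le2\|p\|\|x\|_R+\|f_i\|_P^2$, so $\|x\|_R\le\iota_i$. Thus $|g_j^*(z-D)^{-1}f_i|\le o_j\iota_i$, and the product in the lemma is at most $36$. ∎

### B. Proof of Theorem 2

Use the error-free record of the policy. Let $(K,P)$ certify it and put $D=A+BK$. An alternative trajectory is admissible whenever $\|w'_t\|\le\varepsilon_w$ and $\|x'_t-x_t\|\le\varepsilon_v/2$ for all $t$.

*Every direction must be visible.* We claim that
$$\max_{t\le T}|q^\top x_t|>\varepsilon_v/2\quad\text{for every real unit vector }q. \tag{5}$$
Otherwise put $M_\alpha=I-(1-\alpha)qq^\top$. For $0<\alpha\le1$, the trajectory $M_\alpha x_t$ makes $(M_\alpha AM_\alpha^{-1},M_\alpha B)$ compatible. If $M_0Aq\ne0$, the closed loops are unbounded as $\alpha\downarrow0$, contradicting (2). If $M_0Aq=0$, then $M_0x_t$ is a trajectory of $(M_0A+qq^\top,M_0B)$, which has an uncontrollable eigenvalue at one. This proves (5).

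Taking real or imaginary parts gives $\varepsilon_v\lesssim\max_t|q^*x_t|$ for every complex unit vector $q$.

*Parts 1 and 2.* A unit left eigenvector gives $|q^*x_t|=O(1)$ for a stable eigenvalue and $O(T)$ for a marginal one. If an explosive eigenvalue $\mu$ has several blocks, choose its left eigenvector so that $q^*x_T=0$. The backward recursion $q^*x_t=\mu^{-1}(q^*x_{t+1}-q^*Bu_t)$ then gives $|q^*x_t|=O(1)$. This excludes class VI and proves part 2.

The state grows at most exponentially, so $\log\varepsilon_v\lesssim T$. Finally, the unstabilizable pair $(A,0)$ is compatible if $\varepsilon_w\ge\sqrt m\|B\|$.

*Part 3.* Set $x'_0=0$ and
$$x'_t=x_t+\sum_{j=t}^{T-1}A^{t-1-j}\Pi Bu_j\qquad(1\le t\le T).$$
This is a trajectory of the unstabilizable pair $(A,(I-\Pi)B)$. Its only nonzero process error is $w'_0=\sum_{j<T}A^{-j}\Pi Bu_j$. Both $w'_0$ and $x'_t-x_t$ are $O(1)$. Since $\varepsilon_v>C$, the pair is compatible unless $\varepsilon_w\sqrt T\lesssim1$.

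*An unavoidable gain.* Let $A\xi_u=\mu\xi_u$ with $|\mu|>1$ and $\|\xi_u\|=1$. Since $D^t\xi_u\to0$,
$$\xi_u=-\sum_{t\ge0}A^{-t-1}\Pi BKD^t\xi_u .$$
The vectors $KD^t\xi_u$ are Fourier coefficients of $K(z-D)^{-1}\xi_u$. Therefore
$$\max_i\max_{|z|=1}|e_i^\top K(z-D)^{-1}\xi_u|\gtrsim1. \tag{6}$$
Below, $c>0$ is a small constant and $\theta$ ranges over $|\theta|\le1$.

*Part 4.* Let $\xi_1,\xi_2$ span a marginal block of size two, with coordinate rows $q_1^*,q_2^*$. Put $\beta_0=c\sqrt{\varepsilon_v\varepsilon_w}$ and $\omega=\kappa^{-1/2}$.

The first family is $A'=A$, $B'=B+\operatorname{Re}(\theta\beta_0\xi_2e_i^\top)$. Define
$$y_{t+1}=(1-\omega)\lambda y_t+\theta\beta_0e_i^\top u_t,\quad y_0=0,\qquad x'_t=x_t+\operatorname{Re}\big((\xi_2-\omega\lambda\xi_1)y_t\big).$$
Then $|y_t|\le\beta_0/\omega=c\varepsilon_v$. Substitution gives
$$w'_t=-\operatorname{Re}\big(\omega\lambda\xi_1(y_{t+1}-\lambda y_t)\big)=O(\omega\beta_0)=O(c\varepsilon_w).$$
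So the family is compatible. In Lemma 3 it corresponds to $f_1=\xi_2$ and $g_1^*=\beta_0e_i^\top K$.

For the second family, put $s_0=c\varepsilon_v/T$ and $H=\operatorname{Re}(\theta s_0\xi_uq_1^*)$. Since $|q_1^*x_t|\lesssim T$, the trajectory $(I+H)x_t$ is admissible. Since $H^2=HAH=0$, it is generated without process error by $(A+HA-AH,\,B+HB)$. This family corresponds to $f_2=\xi_u$ and $g_2^*=s_0q_1^*(D-\mu)$.

Let $y=(\lambda-D)^{-1}\xi_2$. Lemma 3, applied to two copies of the first family, gives $\|Ky\|\lesssim1/\beta_0$. Multiplying $(\lambda-A)y=\xi_2+BKy$ by $q_2^*$ gives $-q_1^*y=1+q_2^*BKy$. If $\beta_0$ exceeds a constant, it follows that
$$|g_2^*y|=s_0|\lambda-\mu|\,|q_1^*y|\gtrsim s_0 .$$
Lemma 3 and (6) then yield $\beta_0s_0\lesssim1$. For bounded $\beta_0$, the same bound follows from part 2. This proves part 4.

*Part 5.* Let $\lambda$ be marginal with several blocks. Choose a unit left eigenvector such that $q^*B\sum_{j<T}\mu^{-j}u_j=0$. The perturbation $\Delta B=\operatorname{Re}(\theta c\varepsilon_v\xi_uq^*B)$ changes $x_t$ by
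$$-\operatorname{Re}\Big(\theta c\varepsilon_v\xi_u\sum_{j=t}^{T-1}\mu^{t-1-j}q^*Bu_j\Big)=O(c\varepsilon_v),$$
so it is compatible. The perturbation $\Delta B=\operatorname{Re}(\theta c\varepsilon_wqe_i^\top)$ is also compatible, with $w'_t=-\Delta Bu_t$.

Apply Lemma 3 with $f_1=q$, $g_1^*=c\varepsilon_we_i^\top K$, $f_2=\xi_u$, and $g_2^*=c\varepsilon_vq^*BK$. Since $q^*BK(\lambda-D)^{-1}q=-1$, (6) gives $\varepsilon_v\varepsilon_w\lesssim1$. ∎

### C. Proof of Lemma 5

We use the coordinates of Section II-B, which changes norms only by constants. The difference $d_t=x'_t-x_t$ satisfies $\|[d_0\cdots d_T]\|\lesssim\varepsilon_v\sqrt T$ and
$$d_{t+1}=A'd_t+\Delta A\,x_t+\Delta B\,u_t+w'_t-w_t,\qquad d_0=0. \tag{7}$$

*Step 1: the pulse.* This step is omitted in class I, and it also applies in class II. Suppose $u_0=e_1$ and $u_t=0$ for $1\le t\le L+n<T$. Fix $r>1$ below the moduli of all explosive eigenvalues, and put $\Theta=\varepsilon_v\sqrt T+T^n$.

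On this interval the marginal coordinates of $x_t$ are $O(t^n)$, and the explosive ones equal $A_u^{t-1}(B_ue_1+O(\bar w))$. If $A_u$ has size $n_u$, then
$$[x_{L+1}\cdots x_{L+n_u}]=E_uA_u^L\mathcal K+O(T^n).$$
Here $\mathcal K$ is within $O(\bar w)$ of the controllability matrix of $(A_u,B_ue_1)$, so $\mathcal K^{-1}=O(1)$. Equation (7) at these times bounds $\Delta AE_uA_u^L$, and hence
$$\|\Delta A\,E_uA_u^j\|\lesssim(1+\|A'\|)\,\Theta\,r^{j-L}\qquad(0\le j\le L). \tag{8}$$

Suppose now that $\|\Delta A\|$ is small. Let $\Pi'$ be the spectral projector of $A'$ for $|z|>r$. A contour integral gives $\|A'^{-t}\Pi'\|\lesssim r^{-t}$. Summing (7) gives
$$A'^{\,1-L}\Pi'd_L=\sum_{t<L}A'^{-t}\Pi'(\Delta A\,x_t+\Delta B\,u_t+w'_t-w_t).$$
Together with (8), this yields
$$\|\Pi'\Delta B\,e_1\|\lesssim\bar w+\|\Delta A\|+L\Theta r^{-L}. \tag{9}$$

For the three-part experiment take $L=\lfloor T/4\rfloor$. Since $1\le\varepsilon_v\le c_0T$, the quantity $L\Theta r^{-L}$ decays exponentially in $T$, while $\eta\ge1/T$.

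*Step 2: test sequences.* For a scalar sequence $\phi$ supported inside the record, write
$$y[\phi]=\frac1T\sum_t\phi_ty_t,\qquad |\phi|^2=\frac1T\sum_t|\phi_t|^2,\qquad(\tau\phi)_t=\phi_{t-1}.$$
Then $w[\phi]$ and $w'[\phi]$ are $O(\varepsilon_w|\phi|)$, and $d[\phi]=O(\varepsilon_v|\phi|)$. The dynamics read $x[\tau\phi]-Ax[\phi]=(Bu+w)[\phi]$.

If a polynomial $p$ annihilates $A$, then $p(\zeta)(\zeta-A)^{-1}$ is a matrix polynomial. Expand it as $\sum_kF_k(\zeta-z)^k$ about any point $z$. Substituting the dynamics gives
$$x[p(\tau)\phi]=\sum_kF_k\,(Bu+w)[(\tau-z)^k\phi]. \tag{10}$$
The same identity holds for each spectral block of $A$, and for the alternative model.

*Step 3: resonance.* Fix $\lambda\in\Lambda$. Let $p_\lambda$ be the characteristic polynomial of $A$ with all factors $\zeta-\lambda$ removed, and put $\partial=T(\tau-\lambda)$.

The derivatives $\varphi_i^{(k)}$, for $1\le i\le m$ and $0\le k\le n$, are linearly independent. Indeed, the supports are disjoint, and no nonzero compactly supported function solves a nontrivial constant-coefficient linear differential equation. For $\chi$ in their complex span, set $\phi_\chi=p_\lambda(\tau)\big(\lambda^{-t}\chi(t/T)\big)$. Taylor's formula gives
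$$(\partial^k\phi_\chi)_t=\lambda^{-t}\big(p_\lambda(\lambda)(-\lambda)^k\chi^{(k)}(t/T)+O(\|\chi\|/T)\big),\qquad k\le n+1 .$$
The other input frequencies average to zero, so integration by parts gives
$$u[\partial^k\phi_\chi]\to\gamma_k(\chi):=n^{-1}p_\lambda(\lambda)\lambda^k\int\chi\,\varphi^{(k)}\qquad(T\to\infty).$$
By independence, $\gamma_0,\dots,\gamma_n\in\mathbb C^m$ can be prescribed freely.

Apply (10) to the $\lambda$-block with $p=(\zeta-\lambda)^n$. Since $S^{-1}NS=N/T$,
$$S_\lambda^{-1}x^\lambda[\partial^n\phi_\chi]=\sum_{k<n}N_\lambda^{n-1-k}\,TS_\lambda^{-1}(B_\lambda u+w^\lambda)[\partial^k\phi_\chi].$$
Also $TS_\lambda^{-1}B_\lambda\to B_\lambda^0$. Hence the linear map $\chi\mapsto(S_\lambda^{-1}x^\lambda[\partial^n\phi_\chi],\,u[\partial^n\phi_\chi])$ is within $O(\varepsilon_w)+o(1)$ of
$$\chi\mapsto\Big(\sum_{k<n}N_\lambda^{n-1-k}B_\lambda^0\gamma_k,\ \gamma_n\Big).$$
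The latter map is onto by controllability, so the former has a bounded right inverse. We obtain rows $\Psi$ and $\Phi$ of tests $\partial^n\phi_\chi$, with bounded $\chi$, such that
$$x^\lambda[\Psi]=S_\lambda,\quad u[\Psi]=0,\qquad x^\lambda[\Phi]=0,\quad u[\Phi]=I .$$

Let $\phi$ be one of these tests. Both $\phi$ and $\partial\phi$ are $p_\lambda(\tau)$ applied to a bounded sequence. By (10), all other blocks of $x[\phi]$ and $x[\partial\phi]$ are $O(1)$. Consequently
$$x'[\phi]=E_\lambda x^\lambda[\phi]+O(\varepsilon_v),\qquad x'[\partial\phi]=E_\lambda x^\lambda[\partial\phi]+O(\varepsilon_v).$$
Divide the second relation by $T$ and use both state equations:
$$(A'-\lambda)x'[\phi]+B'u[\phi]=E_\lambda\big(N_\lambda x^\lambda[\phi]+B_\lambda u[\phi]\big)+O(\eta). \tag{11}$$

*Step 4: parts (a), (b), and (d).* Let $M$ have the column blocks $M_\lambda=x'[\Psi]S_\lambda^{-1}$ and $E_u$. Then $(M-I)S=O(\varepsilon_v)$, so both $M$ and $S^{-1}MS$ equal $I+O(s)$. Moreover, $(M_\lambda-E_\lambda)N_\lambda S_\lambda=O(s)$. Thus (11) for $\Psi$ gives
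$$(A'M-MA)S=O(\eta) \tag{12}$$
on the marginal columns. On the explosive columns, $A'M-MA=\Delta AE_u$, which is bounded by (8). Together these bounds first show $\|A'\|=O(1)$, and then extend (12) to all columns.

Put $\widehat A=M^{-1}A'M$ and $\widehat B=M^{-1}B'$, so that $(\widehat A-A)S=O(\eta)$. Since $S^{-1}AS=O(1)$, the identity
$$\Delta A\,M=(A'M-MA)+(M-I)A-A(M-I)$$
gives $\Delta A\,S=O(\varepsilon_v)$. In particular, $\Delta A=O(s)$.

For $\Phi$, (11) reads $(A'-\lambda)g+B'=E_\lambda B_\lambda+O(\eta)$ with $g=x'[\Phi]=O(\varepsilon_v)$. Hence $B'=O(\varepsilon_v)$. Multiplying by $M^{-1}$ and using $\widehat A-A=O(\eta/T)$ gives
$$(A-\lambda)M^{-1}g+\widehat B=E_\lambda B_\lambda+O(\eta).$$
The depth-one rows of $A-\lambda$ in the $\lambda$-block vanish. So the depth-one rows of $\widehat B-B$ are $O(\eta)$. It follows that $S^{-1}\widehat B=O(1/T)$ and $B'-\widehat B=(M-I)\widehat B=O(s)$. This proves (a) and (b).

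For (d), integrate around the explosive eigenvalues:
$$(\Pi'-\Pi)S=\frac1{2\pi\mathrm i}\oint(\zeta-A')^{-1}\Delta A\,S\,(\zeta-S^{-1}AS)^{-1}d\zeta=O(\varepsilon_v).$$
By (b), $S^{-1}\Delta B=O(1/T)$, so $(\Pi'-\Pi)\Delta B=O(s)$. Now (9) proves (d).

*Step 5: detuning and part (c).* Fix a marginal block of size at least two, and hence at least $\ell$. Let $q^*$ be its coordinate row of depth $\ell$. Consider a subinterval on which $u_t=\operatorname{Re}(z^t)e_i$ with $z=\lambda e^{\mathrm ik\omega}$.

Let $\mathcal D$ be the disk $|\zeta-z|\le\omega/4$, and write $R=(\zeta-A)^{-1}$ and $\widehat R=(\zeta-\widehat A)^{-1}$. On $\mathcal D$ we have $q^*R=O(\omega^{-\ell})$. Since $S^{-1}\widehat AS=A_0+O(1/T)$ and $\omega T\to\infty$, the resolvent $\widehat R$ exists there and $S^{-1}\widehat RS=O(1/\omega)$. The resolvent identity gives
$$q^*M\widehat R-q^*R=\big[q^*R(\widehat A-A)+q^*(M-I)\big]\widehat R=O\Big(\frac{\omega^{-\ell}\eta+\varepsilon_v}{\omega}\Big)S^{-1}. \tag{13}$$
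In particular, $q^*(\zeta-A')^{-1}=q^*M\widehat RM^{-1}=O(\omega^{-\ell})$ on $\mathcal D$.

Take a fixed nonnegative smooth bump $\chi$ inside the rescaled subinterval, and set
$$\phi=\gamma\Big(1+\frac{\tau-z}{z-\bar z}\Big)\big(z^{-t}\chi(t/T)\big),\qquad \gamma=\frac{2T}{\sum_t\chi(t/T)} .$$
This test maps $z^t$ to $2$ and $\bar z^{\,t}$ to $0$. Hence $u[\phi]=e_i$ and $u[(\tau-z)^j\phi]=0$ for $1\le j\le2n$. Since $|z-\bar z|\gtrsim\omega$, we also have $|(\tau-z)^j\phi|\lesssim T^{-j}$.

Let $p$ be the product of the characteristic polynomials of $A$ and $A'$, scaled so that $p(z)=1$. It has no root in $\mathcal D$, so $|p|\le4^n$ there. By Cauchy's estimate, the $j$th Taylor coefficient at $z$ is $O(\omega^{-j})$ for $p$. It is $O(\omega^{-\ell-j})$ for $p(\zeta)q^*(\zeta-A)^{-1}$ and for $p(\zeta)q^*(\zeta-A')^{-1}$. Thus $|p(\tau)\phi|=O(1)$, and (10) for the two models gives
$$q^*\big[(z-A')^{-1}B'-(z-A)^{-1}B\big]e_i=O(\varepsilon_v+\omega^{-\ell}\varepsilon_w).$$

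Now $(z-A')^{-1}B'=M\widehat R(z)\widehat B$ and $S^{-1}\widehat B=O(1/T)$. Let $\delta_j$ be the depth-$j$ entry of $(\widehat B-B)e_i$ in the chosen block. By (13),
$$\sum_{j=1}^{\ell}(z-\lambda)^{j-\ell-1}\delta_j=q^*R(z)(\widehat B-B)e_i=O(\omega^{1-\ell}\beta).$$
For $k=1,2,3$, the numbers $(z-\lambda)/\omega$ tend to the distinct nonzero limits $\mathrm ik\lambda$. Inverting this Vandermonde system gives $\omega^{j-\ell-1}\delta_j=O(\omega^{1-\ell}\beta)$, so $\delta_2=O(\beta)$. Since $B'-\widehat B=O(s)$ and $s\le\beta$, part (c) follows. ∎

### D. Proof of Lemma 6

Write a compatible model as $x^+=Ax+Bu+d$ with $d=\Delta A\,x+\Delta B\,u$. Let $u^\perp$ consist of the last $m-1$ inputs, and define
$$y=\big(a^{-1}TS^{-1}x,\ u,\ b\,u^\perp\big).$$
Let $\Omega$ be diagonal, with entry $b$ at depth one, $T^{2-j}/a$ at depth $j\ge2$, and $1$ on the explosive coordinates. Lemma 5 gives $\|\Delta A\,x\|\lesssim as\|y\|$. Treating the rows of $\Delta B$ by type, we obtain
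$$\|\Omega d\|\lesssim\big(b(as+\eta)+\beta/a+\bar w+\varepsilon_v/b\big)\|y\|\lesssim c_1\|y\|, \tag{14}$$
where the term $\varepsilon_v/b$ is present only in class V.

*Responses.* For each basis vector $\xi$ we construct stable, strictly proper rational functions $X$ and $U$ with
$$(z-A)X-BU=\xi .$$
The corresponding output $y$ will have $H_\infty$ norm $O(\Omega_\xi)$, where $\Omega_\xi$ is the weight of $\xi$.

If $\xi$ has depth one, use the transform of a fixed finite trajectory from $x_1=\xi$ to zero. Its output is $O(b)$. If $\xi$ is explosive, it lies in the reachable subspace of $(A,Be_1)$. Such a trajectory then exists with $u^\perp=0$, and its output is $O(1)$.

Let $\xi$ have depth $j\ge2$ and eigenvalue $\lambda$. Since $\xi\in\operatorname{im}N_\lambda^{j-1}$, controllability gives $\xi=\sum_{i=j-1}^{n-1}N_\lambda^iB_\lambda\gamma_i$ for fixed vectors $\gamma_i$. By Hermite interpolation, choose a polynomial $F_0$ in $1/z$ with three properties:

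- it is divisible by $z^{-n}$;
- $1-F_0$ vanishes to order $n$ at $\lambda$;
- $F_0$ vanishes to order $n$ at all other eigenvalues.

With $h=1/T$, put
$$G=\frac{h\lambda}{z-(1-h)\lambda},\qquad F=F_0\big[1-(1-G^n)^n\big],\qquad U=-F\sum_{i=j-1}^{n-1}(z-\lambda)^i\gamma_i .$$
On the unit circle, $|G|\le\min\{1,2h/|z-\lambda|\}$ and $|1-G|\le\min\{2,|z-\lambda|/h\}$. Hence, for $0\le k\le n$,
$$|z-\lambda|^k|F|\lesssim h^k|F_0|,\qquad |z-\lambda|^{-k}|1-F|\lesssim h^{-k}. \tag{15}$$
Thus $U=O(T^{1-j})$. Set $X=(z-A)^{-1}(\xi+BU)$. Outside the $\lambda$-block, $F_0$ cancels the poles of the resolvent, and $X=O(T^{1-j})$. In the $\lambda$-block,
$$X^\lambda=(1-F)\sum_{k<n}\frac{N_\lambda^k\xi}{(z-\lambda)^{k+1}}-F\sum_{i=j-1}^{n-1}\sum_{k<i}(z-\lambda)^{i-1-k}N_\lambda^kB_\lambda\gamma_i ,$$
which has no pole at $\lambda$. At depth $l$, only $k=l-j$ contributes to the first sum, and only $k\le l-1$ to the second. By (15), these entries are $O(T^{l+1-j})$. Since $ab\le T$, the output is $O(T^{2-j}/a)$, as required.

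*A static gain.* Collect the responses as the columns of one transfer matrix, with minimal realization $[\mathcal C_x;\mathcal C_u](z-\mathcal A)^{-1}\mathcal B$. Then $\mathcal A$ is Schur. The response identity and controllability of $(\mathcal A,\mathcal B)$ give
$$\mathcal C_x\mathcal B=I,\qquad \mathcal C_x\mathcal A=A\mathcal C_x+B\mathcal C_u .$$
The map from $\Omega d$ to $y$ has $H_\infty$ norm below a constant $\gamma$. The bounded real lemma [16] therefore provides $\mathcal P\succ0$ such that, for all $\varsigma$ and $d$,
$$\|\mathcal A\varsigma+\mathcal Bd\|_{\mathcal P}^2-\|\varsigma\|_{\mathcal P}^2\le\gamma^2\|\Omega d\|^2-\|y\|^2,$$
where $y$ is evaluated at $(x,u)=(\mathcal C_x\varsigma,\mathcal C_u\varsigma)$.

Let $Zx$ minimize $\|\varsigma\|_{\mathcal P}$ subject to $\mathcal C_x\varsigma=x$. Put $K=\mathcal C_uZ$ and $P=Z^*\mathcal PZ\succ0$. Since $\mathcal C_x(\mathcal AZx+\mathcal Bd)=(A+BK)x+d$, the minimizing property gives
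$$\|(A+BK)x+d\|_P^2-\|x\|_P^2\le\gamma^2\|\Omega d\|^2-\|y\|^2 .$$
For small $c_1$, (14) makes the right side negative for every compatible model and every $x\ne0$.

The pair $(K,P)$ may be complex. In the original coordinates, put $Q=P^{-1}$ and $Y=KQ$. The Lyapunov inequality is equivalent to
$$\begin{bmatrix}Q&(A'Q+B'Y)^*\\A'Q+B'Y&Q\end{bmatrix}\succ0 .$$
Since $A'$ and $B'$ are real, the real parts of $Q$ and $Y$ give a real certificate. ∎

### E. Proofs of Theorem 1 and Corollaries 4 and 8

*Upper bounds.* If $\varepsilon_v\le C$, then $\varepsilon\lesssim1/\kappa$. Otherwise Theorem 2 applies, and part 1 settles classes I and VI. In classes II–IV, part 3 gives $T\lesssim\varepsilon^{-2}$, while parts 1, 2, and 4 give, respectively,
$$T\gtrsim\log(\kappa\varepsilon),\qquad T\gtrsim\kappa\varepsilon,\qquad T\gtrsim\kappa^{3/2}\varepsilon^2. \tag{16}$$
In class II, either $\varepsilon\le\kappa^{-1/2}$ or $\varepsilon^{-2}\gtrsim\log\kappa$. In class III we get $\kappa\varepsilon^3\lesssim1$, and in class IV we get $\kappa^{3/2}\varepsilon^4\lesssim1$. In class V, part 5 gives $\kappa\varepsilon^2\lesssim1$.

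*Lower bounds.* For a predetermined input, certifying one level certifies all smaller levels. Class VI follows from [1, Theorem 5(i)]: on each controllable plant, a pulse sequence of length $m(n+1)$ has tolerance at least a positive constant times $1/\max\{1,\kappa\}$.

Let $c>0$ be small. In class II, take $L=\lceil2\log\kappa/\log r\rceil$, $T=L+n+1$, and $\varepsilon=c/\sqrt T$. Then $L\Theta r^{-L}\to0$. By (8), $\Delta A=o(1)$, so $\Pi'=I$. By (9), $\Delta B=O(c)+o(1)$. A fixed certificate for $(A,B)$ therefore covers all compatible pairs.

In the remaining classes, use Lemma 6 with the following parameters.

| Class | $T$ | $\varepsilon$ | $\varepsilon_v\le$ | $\omega$ | $\beta\lesssim$ | $a$ | $b$ |
|---|---|---|---|---|---|---|---|
| I | $\lceil\kappa^2\rceil$ | $c$ | $cT^{1/2}$ | $T^{-1/2}$ | $cT^{1/2}$ | $T^{1/2}$ | $1$ |
| III | $\lceil\kappa^{2/3}\rceil$ | $cT^{-1/2}$ | $cT$ | $T^{-1/2}$ | $c$ | $1$ | $1$ |
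| IV | $\lceil\kappa^{3/4}\rceil$ | $cT^{-1/2}$ | $cT^{5/6}$ | $T^{-2/3}$ | $cT^{1/6}$ | $T^{1/6}$ | $1$ |
| V | $\lceil\kappa\rceil$ | $cT^{-1/2}$ | $cT^{1/2}$ | $T^{-1/2}$ | $c$ | $1$ | $T^{1/2}$ |

The row for class III uses $\ell=3$. In every row the left side of (3) is $O(c)$, and in class V we have $\varepsilon_v\le cb$. Fix $c$ small and then take $\kappa$ large, so that $T\ge T_0$ and $\varepsilon_v\ge1$. This proves Theorem 1.

*Corollary 4.* Insert $\varepsilon\asymp\Gamma^\kappa$ in (16) and in $T\lesssim\varepsilon^{-2}$.

*Corollary 8.* All alternatives in Appendix B, except the one in part 3, obey per-step bounds. Parts 1 and 5 of Theorem 2 therefore give the upper bounds.

Per-step bounds imply (1) with $\varepsilon_v$ enlarged by $\sqrt2$, so the lower bounds persist in classes I, V, and VI. They also allow $\bar w=\varepsilon$. The class II argument then works with $\varepsilon=c$, and the first row of the table works in classes III and IV. ∎

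### F. Proof of Theorem 7

*Upper bound.* Part 3 of Theorem 2 uses an unstabilizable alternative, so it also holds for common gains. If the marginal eigenvalues are semisimple, then $(I-\Pi)x_t=O(T)$. The trajectory $\Pi x_t$ of the unstabilizable pair $(A,\Pi B)$ then forces $\varepsilon_v\lesssim T$. As before, $\varepsilon\lesssim\kappa^{-1/3}$.

*The gain.* Put $f=(B^0+\Pi B)e_1$. Each component $f_\lambda$ is nonzero. Let $n_\lambda$ be the algebraic multiplicity of $\lambda$. For each $\lambda$ with $n_\lambda>1$, choose a full-row-rank matrix $L_\lambda$ with kernel $\operatorname{span}f_\lambda$, and a right inverse $R^0_\lambda$. With the index $\lambda$ suppressed, the pair
$$\big(LNR^0,\ [\,LNf\ \ LB^0\,]\big)$$
is controllable. Indeed, if a row $q^*$ violated its PBH test, then $q^*L$ would violate the test for $(N,B^0)$. By pole placement, there are $R_\lambda=R^0_\lambda+f_\lambda g_\lambda$ and $H_\lambda$ such that
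$$L_\lambda N_\lambda R_\lambda+L_\lambda B^0_\lambda H_\lambda+\lambda I\quad\text{is nilpotent}. \tag{17}$$
Extend $L_\lambda$ and $R_\lambda$ by zeros to the whole space, and set $K_1=\sum_\lambda H_\lambda L_\lambda$.

The reachable subspace of $(A_0,f)$ is spanned by the vectors $f_\lambda$ and the explosive subspace. The ranges of the $R_\lambda$ together form a complement. Choose a row $k$ that vanishes on these ranges and makes $D_0=A_0+fk$ nilpotent on the reachable subspace. The nonzero eigenvalues of $D_0$ are then the numbers $\lambda$ with $n_\lambda>1$. Each is semisimple, with multiplicity $n_\lambda-1$ and spectral projector $R_\lambda L_\lambda$.

Take $T=\lceil\kappa^{2/3}\rceil$, $h=1/T$, $\varepsilon=c\sqrt h$, and $\omega=\sqrt h$. Then $\eta+\bar w=O(c)$. Let $\bar S$ be diagonal, with entry $T^{j-1}$ at depth $j$ and $1$ on the explosive coordinates. The gain is
$$K=(e_1k+hK_1)\bar S^{-1}.$$
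We make real choices at real eigenvalues and conjugate choices at conjugate ones, so $K$ is real in the original coordinates.

*Stability.* Fix a compatible pair and take $M$ from Lemma 5. Put $\bar M=\bar S^{-1}M\bar S$, $\bar A=\bar S^{-1}M^{-1}A'M\bar S$, and $\bar B=\bar S^{-1}M^{-1}B'$. The lemma gives
$$\bar M=I+O(c),\qquad \bar A=A_0+h(N+O(c)),$$
$$(I-\Pi)\bar B=B^0+O(c),\qquad \bar Be_1=f+O(c),\qquad h\Pi\bar B=O(c).$$
Thus $A'+B'K$ is similar to $D'=D'_0+hD'_1$, where
$$D'_0=A_0+\bar Be_1k\bar M+h\Pi\bar BK_1\bar M=D_0+O(c),\qquad D'_1=N+B^0K_1+O(c).$$
For small $c$ and $h$, each of $D'_0$ and $D'$ has $n_\lambda-1$ eigenvalues near each $\lambda$. All their other eigenvalues have modulus below $1/2$.

Every row supported in the $\lambda$-block that annihilates $\bar Be_1$ is a left eigenvector of $D'_0$ for $\lambda$. These rows form a space of dimension $n_\lambda-1$. So the eigenvalues of $D'_0$ near $\lambda$ equal $\lambda$ exactly and are semisimple.

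Let $Q_0$ and $Q_h$ be the spectral projectors of $D'_0$ and $D'$ for this group. Then $(D'_0-\lambda)Q_0=0$, $Q_h-Q_0=O(h)$, and $Q_h=R_\lambda L_\lambda+O(c+h)$. Therefore
$$h^{-1}(D'-\lambda)Q_h=Q_hD'_1Q_h+h^{-1}(Q_h-Q_0)(D'_0-\lambda)(Q_h-Q_0)=Q_hD'_1Q_h+O(h).$$
By (17), the matrix $h^{-1}(D'-\lambda)Q_h+\lambda Q_h$ is within $O(c+h)$ of a fixed nilpotent matrix. Its spectral radius is below $1/2$ for small $c$ and $h$. Each eigenvalue of $D'$ near $\lambda$ thus equals $(1-h)\lambda+h\alpha$ with $|\alpha|<1/2$, and lies inside the unit circle. All estimates are uniform over records and compatible pairs, so $\Gamma^\kappa_{\rm gain}\gtrsim\kappa^{-1/3}$. ∎

## References

[1] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[2] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

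[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Data-driven analysis and design beyond common Lyapunov functions," in *Proc. IEEE Conf. Decision Control*, 2022.

[5] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157, 2024.

[6] T. Kaminaga and H. Sasahara, "Data informativity under data perturbation," arXiv:2505.01641, 2025.

[7] J. Miller, T. Dai, and M. Sznaier, "Data-driven stabilizing and robust control of discrete-time linear systems with error in variables," arXiv:2210.13430, 2022.

[8] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, no. 8, 1993.

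[9] M. K. Shirani Faradonbeh, A. Tewari, and G. Michailidis, "Finite time identification in unstable linear systems," arXiv:1710.01852, 2017.

[10] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," arXiv:1812.01251, 2018.

[11] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[12] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[13] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, no. 10, 2019.

[14] P. P. Khargonekar, I. R. Petersen, and M. A. Rotea, "$H_\infty$-optimal control with state-feedback," *IEEE Trans. Autom. Control*, vol. 33, no. 8, 1988.

[15] A. Packard and J. Doyle, "Quadratic stability with real and complex perturbations," *IEEE Trans. Autom. Control*, vol. 35, no. 2, 1990.

[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
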